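# Missing Labels at an Unknown Rate: The Minimax Exponent of Every Multilabel Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multilabel evaluation and training when relevant labels go missing independently at a rate that is not known. The propensities are given only up to a scale factor, and the only assumption on the clean data is that every instance has a relevant label. We determine the minimax exponent of every bounded loss. It is governed by one integer, the degree $m$ of the loss as a U-statistic of the relevant labels. The optimal error is of order $n^{-1/(2m)}$ for label sets of bounded size. Without a size bound it is $n^{-\min\{1,\,p/(1-p)\}/(2m)}$ up to logarithms, where $p$ is the smallest propensity. The losses of degree one are exactly the normalized reductions, which include recall@k, and for them ignorance of the scale leaves the exponent unchanged. In contrast, precision@k has no uniformly consistent estimator without a size bound. The upper bounds extend to training with an instance-dependent scale, and require neither clean labels nor anchor points.

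## 1 Introduction

In extreme multilabel classification (XMC), an annotator sees only a small part of the label space. Recorded labels are usually correct, but many relevant ones are absent. The standard remedy assigns each label a *propensity*, the probability that it is recorded when relevant, and corrects the loss accordingly (Jain et al., 2016; Natarajan et al., 2017; Qaraei et al., 2021).

Schultheis and Babbar (2021) carried this out for arbitrary multilabel losses and found a sharp contrast. Decomposable losses such as precision@k need only be reweighted. Recall@k, and the normalized reductions that are consistent for it (Menon et al., 2019), have a unique unbiased estimate whose variance can make it unusable.

All these corrections take the propensities as given. Schultheis et al. (2022) show that the customary propensity model cannot be fitted reliably, ignores dependence on the instance, and can produce precision values above 300%. For a single binary label there is no way out without further assumptions, because a rare label and a rarely recorded label look the same.

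Our starting point is the normalization itself. Dividing by the number of relevant labels presupposes that this number is positive, and that fact alone identifies the overall rate of missing labels. The identification is badly conditioned, however. The real question is which losses are insensitive to the part of the rate that the data cannot reveal.

We answer this question for every bounded loss, and the answer reverses the picture for known propensities. Recall becomes the easy metric and precision the hard one. The contributions are:

1. The minimax exponent of every bounded loss when the propensities have an unknown scale (Theorem 12). For label sets of bounded size, a loss can be estimated at rate $n^{-1/2}$ if and only if it is a normalized reduction. Without a size bound, recall keeps its known-propensity exponent, the F-measure has rate $1/\log^2 n$, and precision cannot be estimated uniformly (Theorem 13).
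2. A rule for selecting an instance-dependent scale, with an oracle inequality (Theorem 7) and a generalization bound (Theorem 11). The bound does not depend on the number of possible or relevant labels, and it adapts to the unknown smallest propensity.
3. A characterization of the propensity models that nonempty label sets can identify (Theorem 14). Among smooth ordered models, recall keeps the rate $n^{-1/2}$ exactly when the unknown parameter is a common scale.

## 2 Notation and Setting

We write label vectors as finite subsets of $[l]$. The case $l=\infty$ stands for countably many labels and expresses bounds that are uniform in $l$. The label space $\mathcal Y$ consists of the finite sets with at most $s$ elements, where $2\le s\le l$ and $s=\infty$ is allowed. The *thinning* $S_r$ of a set $S$ keeps each element independently with probability $r$.

An instance is denoted by $X$, its true labels by $Y^*$, and its observed labels by $Y$. A loss or metric is a function $f^*:\mathcal Y\times\hat{\mathcal Y}\to[0,1]$, with an arbitrary value on the empty set. The true risk of a classifier $h$ is $R^*[h]=\mathbb E f^*(Y^*,h(X))$. When the prediction is fixed we write just $f(S)$. Constants in $\lesssim$ and $\asymp$ do not depend on the sample size $n$ or on the unknown model. We put
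$$\alpha(p)=\min\{1,\ p/(1-p)\}.$$

**Definition 1 (Masking with Unknown Scale).** Given $(X,Y^*)$, each $j\in Y^*$ is retained in $Y$ independently with probability
$$p_j(X)=c(X)\,\pi_j .$$
The profile $\pi_j\in(0,1]$ is known, and $\pi_{\min}=\inf_j\pi_j>0$. The *scale* $c:\mathcal X\to[c_0,1]$, where $0<c_0<1$, is unknown. We observe $n$ independent copies of $(X,Y)$, including those with $Y=\emptyset$.

For $\pi\equiv1$ this is an unknown rate common to all labels. Unless stated otherwise, we assume $Y^*\ne\emptyset$ almost surely. The true labels may depend on each other and on $X$ in any way.

**Definition 2 (Degree).** Let $\bar f_k(S)$ be the average of $f$ over the $k$-element subsets of $S$. The *degree* of $f$ is the least $m\ge1$ such that $f(S)=\bar f_m(S)$ whenever $|S|\ge m$. It is $\infty$ if there is no such $m$.

Thus $f$ is a U-statistic of degree $m$ in the relevant labels (Hoeffding, 1948). A uniform subset of a uniform subset is uniform, which gives three facts:

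- If $f$ has degree at most $m$, then $\bar f_k(S)=f(S)$ for $m\le k\le |S|$.
- If the degree is $m\ge2$, some $m$-element set $S$ has $f(S)\ne\bar f_{|S|-1}(S)$.
- If the degree is $\infty$, there are arbitrarily large sets with $f(S)\ne\bar f_{|S|-1}(S)$.

**Examples.** Degree one means $f(S)=|S|^{-1}\sum_{j\in S}f(\{j\})$. These are exactly the *normalized reductions* of Schultheis and Babbar (2021). They include the normalized one-vs-all (OvA-N) and pick-all-labels (PAL-N) losses, and the recall $|S\cap A|/|S|$ of a predicted set $A$ with $|A|=k$.

Precision $|S\cap A|/k$ and the F-measure $2|S\cap A|/(|S|+k)$ satisfy $\bar f_{|S|-1}(S)<f(S)$ whenever $S$ meets $A$. Both therefore have the largest possible degree, $s$.

## 3 Identification and Stability

### 3.1 Identification of the Scale

Let $b:\mathcal X\to[c_0,1]$ be a candidate scale with $b\ge c$, and let $Y^b$ be the thinning of $Y^*$ with $r=c(X)/b(X)$. Masking $Y^b$ with propensities $b(X)\pi_j$ reproduces the law of $(X,Y)$. Hence a known-propensity method that is run with $b$ estimates
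$$R_b[h]=\mathbb E f^*(Y^b,h(X)),$$
and $R_c=R^*$. Every scale that is too large explains the data, but only by postulating instances without relevant labels.

**Proposition 3 (Identification).** Let $s<\infty$. For almost every $x$, the number $1/c(x)$ is the smallest positive root of
$$u\mapsto\mathbb E\Big[\prod_{j\in Y}(1-u/\pi_j)\ \Big|\ X=x\Big].$$

*Proof.* By independence of the masks, this polynomial equals $\mathbb E[(1-uc(x))^{|Y^*|}\mid X=x]$. It is positive for $u<1/c(x)$, and it vanishes at $1/c(x)$ because $|Y^*|\ge1$. ∎

**Example.** Let $\pi\equiv1$. In one model, $Y^*=\{1,2,3\}$ and $c=0.45$. In another, $Y^*$ is $\{1,2,3\}_{0.9}$ conditioned to be nonempty, and $c=0.5$. The observed laws differ by at most $0.001$ in total variation. Predicting label 1 has precision $1$ in the first model and about $0.9$ in the second. Its recall is $1/3$ in both.

### 3.2 Stability of the Risk

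The example suggests judging a candidate by the probability of an empty label set, rather than by its distance from $c$.

**Definition 4 (Deletion Modulus).** A continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ is a *deletion modulus* of $f^*$ if
$$|\mathbb E f^*(S_r,\hat y)-f^*(S,\hat y)|\le\omega\big((1-r)^{|S|}\big)$$
for all nonempty $S$, all $\hat y$, and all $r\in[c_0,1]$.

**Theorem 5 (Stability).** If $f^*(\cdot,\hat y)$ has degree at most $m$ for every $\hat y$, then $\omega(v)=m\,v^{1/m}$ is a deletion modulus. For any deletion modulus, any scales $c\le a\le b$, and any $h$,
$$|R_b[h]-R_a[h]|\le\omega\big(\mathbb P\{Y^b=\emptyset,\ b(X)>a(X)\}\big).\tag{1}$$

*Proof.* Write $K=|S|$ and $t=1-r$, and assume $t>0$. Given its size, $S_r$ is a uniform subset of $S$. Therefore
$$|\mathbb E f(S_r)-f(S)|\le\mathbb P\{|S_r|<\min(m,K)\}.\tag{2}$$
If $K\le m$, the right side is at most $Kt\le m\,t^{K/m}$.

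If $K>m$, give the elements independent standard exponential variables $E_1,\dots,E_K$, and keep those with $E_j\le\log(1/t)$. The event in (2) says that the $m$-th smallest variable exceeds $\log(1/t)$. By the representation of Rényi (1953), this order statistic is distributed as
$$\sum_{i=0}^{m-1}\frac{E_{i+1}}{K-i}\ \le\ \frac mK\sum_{i=0}^{m-1}\frac{E_{i+1}}{m-i}.$$
The last sum is distributed as the maximum of $m$ standard exponentials. A union bound gives $m\,t^{K/m}$.

For (1), realize $Y^b$ as the thinning of $Y^a$ with $r=a(X)/b(X)$. Let $W$ be the conditional probability of the event in (1) given $(X,Y^a)$. The conditional difference of the expected losses is zero if $r=1$ or $Y^a=\emptyset$. Otherwise it is at most $\omega(W)$ in absolute value. Jensen's inequality finishes the proof. ∎

## 4 Estimation and Training with an Unknown Scale

### 4.1 Selection of the Scale

Let $\mathcal C$ be a finite class of candidate scales and $\mathcal H$ a class of classifiers, and write $\|\cdot\|_{\mathcal H}$ for the supremum over $\mathcal H$. A candidate may be too large on some instances and too small on others. Where it is too small, it need not correspond to any distribution of labels, and we have no control over its estimates.

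We avoid this problem by comparing two candidates only through their pointwise maximum $a\vee a'$. If either candidate dominates $c$, so does the maximum. When $a\vee a'\ge c$, define
$$V(a,a')=\mathbb P\{Y^{a\vee a'}=\emptyset,\ a(X)>a'(X)\}.$$
Suppose that estimates $\hat V(a,a')\ge0$ and $\hat R_{a\vee a'}[h]$ have been computed for all $a,a'\in\mathcal C$.

**Definition 6 (Plausible Scale).** A candidate $a$ is *$\tau$-plausible* if, for all $a'\in\mathcal C$,
$$\hat V(a,a')\le\tau
\qquad\text{and}\qquad
\|\hat R_a-\hat R_{a\vee a'}\|_{\mathcal H}\le3\,\omega\big(\hat V(a',a)+\tau\big).\tag{3}$$
The selected scale $\hat c$ is a candidate that is plausible with the smallest $\tau\ge0$, or any candidate if none is plausible.

The first test guards against scales that are too large. The second guards against scales that are too small, but only where this would change the risk.

**Theorem 7 (Oracle Inequality).** Allow $Y^*$ to be empty. Let $a\in\mathcal C$ satisfy $a\ge c$, and put
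$$\nu=\mathbb P\{Y^*=\emptyset\}+\mathbb E[1-c(X)/a(X)].$$
Suppose that, for all $a'\in\mathcal C$, the errors of $\hat V(a,a')$ and $\hat V(a',a)$ are at most $\varepsilon$, and $\|\hat R_{a\vee a'}-R_{a\vee a'}\|_{\mathcal H}\le\omega(\varepsilon)$. Then
$$\|\hat R_{\hat c}-R^*\|_{\mathcal H}\le14\,\omega(\varepsilon+\nu).$$

*Proof.* Put $\tau=\varepsilon+\nu$. We have $V(a,a')\le\mathbb P\{Y^a=\emptyset\}\le\nu$, so $a$ passes the first test. By (1),
$$\|\hat R_a-\hat R_{a\vee a'}\|_{\mathcal H}\le2\omega(\varepsilon)+\omega(V(a',a))\le3\omega\big(\hat V(a',a)+\tau\big).$$
Thus $a$ is $\tau$-plausible, and hence so is $\hat c$.

The first tests give $\hat V(a,\hat c)\le\tau$ and $\hat V(\hat c,a)\le\tau$. The second tests then place both $\hat R_a$ and $\hat R_{\hat c}$ within $3\omega(2\tau)\le6\omega(\tau)$ of $\hat R_{a\vee\hat c}$. Finally, $\|\hat R_a-R_a\|_{\mathcal H}\le\omega(\varepsilon)$ by assumption, and $\|R_a-R^*\|_{\mathcal H}\le\omega(\nu)$ by (1). Adding the four bounds proves the claim. ∎

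The theorem does not assert that $\hat c$ is close to $c$.

### 4.2 Estimates for a Given Scale

Every set function has a unique expansion $f(S)=\sum_{J\subset S}\tilde f(J)$. It follows that $\mathbb E f(S_u)$ is a polynomial in $u$, which we write in two ways:
$$\mathbb E f(S_u)=\sum_{J\subset S}\tilde f(J)\,u^{|J|}=\sum_k w_k(S)\,(1-u)^k.\tag{4}$$
Put $\|f\|_W=\sup_S\sum_k|w_k(S)|$. The indicator of the empty set has norm one.

**Definition 8 (Damped PS Operator).** Let $Z$ be a standard exponential variable, $\lambda\in[0,\infty]$, and $\kappa_d=\mathbb E[(Z\wedge\lambda)^d]/d!$. The damped propensity-scored version of $f$ is
$$\mathfrak P^\lambda_{\mathbf p}f(Y)=\sum_{J\subset Y}\kappa_{|J|}\,\tilde f(J)\prod_{j\in J}p_j^{-1}.$$

For $\lambda=\infty$ all $\kappa_d$ equal one, and this is the unique unbiased estimate of Schultheis and Babbar (2021). The next two lemmas are proved in Appendix A.1.

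**Lemma 9 (Bias and Range).** Suppose $p_j\ge p$ for all $j$. Let $\alpha=\alpha(p)$, $\sigma\in(0,1]$, and $\lambda=2\alpha\log(1/\sigma)$. Then
$$\big|\mathbb E[\mathfrak P^\lambda_{\mathbf p}f(Y)\mid Y^*]-f(Y^*)\big|\le3\sigma^\alpha\|f\|_W,
\qquad
|\mathfrak P^\lambda_{\mathbf p}f|\le(1+\lambda)\,\sigma^{\alpha-1}\|f\|_W.$$

**Lemma 10 (Approximation).** There is $B_m\ge1$, depending only on $m$, with the following property. For every $f:\mathcal Y\to[0,1]$ of degree at most $m$ and every $\eta\in(0,1]$, there is an explicit $f_\eta$ with
$$\sup_S|f(S)-f_\eta(S)|\le B_m\eta,\qquad\|f_\eta\|_W\le B_m\eta^{1-m}.$$
For $m=1$ one has $f_\eta=f$.

### 4.3 Generalization

Let $\mathcal H$ be finite, fix $\delta\in(0,1)$, and set
$$\sigma=\sqrt{\frac2n\log\frac{2|\mathcal C|(|\mathcal H|+2)}{\delta}}.$$
Assume $\sigma\le1$. For $b=a\vee a'$, let $\alpha_b=\alpha(\pi_{\min}\inf_x b(x))$. We use the damped operator with propensities $b(X)\pi_j$ and $\lambda=2\alpha_b\log(1/\sigma)$ as follows.

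- For $\hat R_b[h]$, apply it to $f^*_\eta(\cdot,h(X))$ with $\eta=\sigma^{\alpha_b/m}$.
- For $\hat V(a,a')$, apply it to the indicator of the empty set, multiplied by $\mathbb 1\{a(X)>a'(X)\}$.

In both cases, average over the sample and clip the result to $[0,1]$.

**Theorem 11 (Generalization Bound).** Let $f^*(\cdot,\hat y)$ have degree at most $m$ for every $\hat y$. Let $a$ and $\nu$ be as in Theorem 7, and let $p=\pi_{\min}\inf_x c(x)$. With probability at least $1-\delta$,
$$\|\hat R_{\hat c}-R^*\|_{\mathcal H}\le C_m\Big(\sigma^{\alpha(p)/m}\log\frac e\sigma+\nu^{1/m}\Big),$$
where $C_m$ depends only on $m$. A minimizer of $\hat R_{\hat c}$ has excess risk over $\mathcal H$ at most twice this bound. The procedure uses none of $p$, $\nu$, and $s$.

*Proof.* Theorem 7 involves at most $|\mathcal C|(|\mathcal H|+2)$ estimates. Each uses a scale $b\ge c$, so Lemma 9 applies with $Y^b$ as the true labels, and $\alpha_b\ge\alpha(p)$.

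By Hoeffding's inequality and a union bound, with probability $1-\delta$ every average is within $\sigma$ times the bound on its summands of its mean. By Lemma 9, its total error for a function $g$ is then at most $4\|g\|_W\,\sigma^{\alpha_b}\log(e/\sigma)$. With Lemma 10, the error of $\hat R_b$ is at most $5B_m\sigma^{\alpha_b/m}\log(e/\sigma)$.

Theorem 7 now applies with $\omega(v)=mv^{1/m}$ and $\varepsilon=(5B_m\log(e/\sigma))^m\sigma^{\alpha(p)}$. ∎

If $c\in\mathcal C$ and the true label sets are nonempty, then $\nu=0$. Continuous families of scales can be discretized from above, with the discretization error entering through $\nu$.

**Normalized Reductions.** For $m=1$ the correction replaces the weight $\mathbb 1\{i\in Y^*\}/|Y^*|$ by
$$\hat T_i=\frac{\mathbb 1\{i\in Y\}}{p_i}\sum_{d\ge0}\frac{(-1)^d\kappa_{d+1}}{d+1}\;e_d\big((1/p_j)_{j\in Y\setminus\{i\}}\big),$$
where $e_d$ is the elementary symmetric polynomial. This takes $O(|Y|^2)$ arithmetic operations.

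For softmax PAL-N and logistic OvA-N, the loss is a convex function $\Phi(\hat y)$ minus a weighted sum of scores. Give it the value $\Phi(\hat y)$ on the empty set. The corrected loss $\Phi(\hat y)-\sum_i\hat T_i\hat y_i$ is then convex in the scores, as in Patrini et al. (2016). For bounded scores, Theorem 11 applies after rescaling.

**Misspecified Profiles.** Suppose only that $(1-\gamma)c(x)\pi_j\le p_j(x)\le c(x)\pi_j$. Then Definition 1 holds for a set $Y'$ obtained from $Y^*$ by deleting each label with probability at most $\gamma$. This set is empty with probability at most $\gamma$. A normalized reduction satisfies $|f(Y')-f(Y^*)|\le|Y^*\setminus Y'|/|Y^*|$. For $m=1$, the bound in Theorem 11 therefore grows by only $O(\gamma)$.

## 5 Minimax Rates

To see that these exponents cannot be improved, it suffices to consider a fixed prediction and a constant scale. Define
$$\mathcal E_n(f)=\inf_{\hat R}\ \sup_{\mu,\ c\in[c_0,1]}\ \mathbb E\,\big|\hat R-\mathbb E_\mu f(Y^*)\big|.$$
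Here $\hat R$ is any function of the $n$ observations, and $\mu$ is any law on the nonempty sets in $\mathcal Y$.

**Theorem 12 (Minimax Rates).** Let $f:\mathcal Y\to[0,1]$ be nonconstant on nonempty sets, and let $m$ be its degree.

(a) If $s<\infty$, then
$$\mathcal E_n(f)\asymp n^{-1/(2m)}.$$

(b) Let $s=l=\infty$, and suppose infinitely many labels have $\pi_j=\pi_{\min}$. Put $\alpha=\alpha(c_0\pi_{\min})$. If $m<\infty$, then
$$\frac{n^{-\alpha/(2m)}}{\log^2 n}\ \lesssim\ \mathcal E_n(f)\ \lesssim\ n^{-\alpha/(2m)}\log^2 n.$$
If $m=\infty$, then $\mathcal E_n(f)=n^{-o(1)}$.

(c) For $m=1$, both lower bounds hold even if the scale is known to be $c_0$.

The proof is in Appendices A.2 and A.3. The lower bound in (a) formalizes the example of Section 3.1. In (b), the empty sets created by a wrong scale are cancelled by a signed perturbation that is almost invisible after masking.

With a known scale and $s<\infty$, the unbiased estimate gives every loss the rate $n^{-1/2}$. Part (a) thus characterizes the normalized reductions as the only losses whose rate does not depend on knowing the scale. For the two common metrics of maximal degree we can say more (Appendix A.4).

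**Theorem 13 (Precision and F-Measure).** Let $s=l=\infty$, and fix a predicted set of $k\ge1$ labels. Then
$$\mathcal E_n(\text{precision})\asymp1,\qquad\mathcal E_n(\text{F-measure})\asymp1/\log^2 n.$$

**Lower Bounds for Training.** Take two predictions $\hat y,\hat y'$ and let $f=(1+f^*(\cdot,\hat y)-f^*(\cdot,\hat y'))/2$. Each lower bound above is proved with two models whose samples are within total variation $1/4$, and whose values of $\mathbb E f$ differ by some gap $g$.

Place these models on two equally likely instances, in unknown order. The two orders give samples within total variation $1/2$. The risks of the classifiers $(\hat y,\hat y')$ and $(\hat y',\hat y)$ differ by $\pm g$, with the sign set by the order. Any rule choosing between them therefore has expected excess risk at least $g/4$ for one order. In particular, the exponent in Theorem 11 is optimal.

## 6 Other Propensity Models

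One may ask whether more than a common scale can be left unknown. Let $l$ be finite, and suppose the propensity vector is known only to lie in a set $\mathcal P\subset(0,1]^l$. As in Section 5, no help from the features is assumed.

**Theorem 14 (General Propensity Models).**

(a) The law of $Y$ always determines the law of the nonempty set $Y^*$ if and only if, of any two distinct members of $\mathcal P$, one is strictly larger in every coordinate. Otherwise not even recall@1 is determined.

(b) Let $\mathcal P=\{\mathbf p(\theta):\theta\in[0,1]\}$ be a continuously differentiable curve with $\rho_j(\theta)=\partial_\theta\log p_j(\theta)>0$. Let $m$ be the largest size of a set $S\in\mathcal Y$ with $|S|\ge2$ and
$$\sum_{j\in S}\rho_j(\theta)\big(f(S\setminus\{j\})-f(S)\big)\ne0\quad\text{for some }\theta,\tag{5}$$
and let $m=1$ if there is no such set. If $f$ is nonconstant on nonempty sets, its minimax error is of order $n^{-1/(2m)}$.

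(c) In (b), recall@1 has rate $n^{-1/2}$ for every predicted label if and only if all ratios $p_i(\theta)/p_j(\theta)$ are constant.

The proof is in Appendix A.5. As an example, the model of Jain et al. (2016) has the form $p_j=(1+Cw_j)^{-1}$. If the $w_j$ are fixed and $C$ ranges over a compact interval of positive numbers, then $C$ is identifiable without clean data. Unless all $w_j$ are equal, the worst-case rate for recall is slower than $n^{-1/2}$.

## 7 Related Work

**Known Propensities.** Unbiased corrections are given by Natarajan et al. (2017) for binary labels, by van Rooyen and Williamson (2017) for general invertible corruptions, and by Schultheis and Babbar (2021) for multilabel losses. The last paper supplies the masking model and the class of normalized reductions used here. In all three, the corruption is an input to the correction.

**Unknown Rates.** Positive-unlabeled learning identifies the rate through anchor points or irreducibility (Elkan and Noto, 2008; Blanchard et al., 2010). Instance-dependent rates need further structure (Bekker et al., 2019). Sportisse et al. (2023) treat exactly one true label per instance and use the features to identify class-dependent rates. Our assumption concerns the label set as a whole, and no single label has to be certain anywhere.

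**Scale Invariance in Ranking.** Steck (2010) observed that recall is preserved when the observed relevant items are a uniform sample of all relevant items. Luo et al. (2026) use nonempty uniform reports in their study of average precision. Under independent masking, even a uniform rate biases average recall, because instances with few labels are more often lost entirely. Joachims et al. (2017) note that a constant scale does not affect the comparison of rankers under additive metrics. This is consistent with Theorem 13, which concerns the value of the metric, and it fails once the scale depends on the instance.

**Population Recovery.** Recovering a distribution from erasures at a known rate was studied by Moitra and Saks (2013), De et al. (2017), Polyanskiy et al. (2017), and Polyanskiy and Wu (2019). The exponent $p/(1-p)$, the transition at $p=1/2$, and the generating-function method of Appendix A.3 come from this literature. The damping in Definition 8 adapts the randomized truncation of Orlitsky et al. (2016). To our knowledge, the classification of losses under an unknown rate is new.

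**Adaptive Estimation.** Comparing two candidates through a common coarsening follows Goldenshluger and Lepski (2011). Rates of the form $n^{-1/(2m)}$ are familiar from parametric models with singular information (Rotnitzky et al., 2000).

## 8 Summary and Discussion

When the scale of the propensities is unknown, the difficulty of a loss is set by its degree. Table 1 collects the rates.

*Table 1: Minimax error with an unknown scale. Polynomial rates in the last column hold up to logarithms.*

| Loss | Degree | At most $s$ labels | No size bound |
|---|---|---|---|
| Recall@k, bounded PAL-N and OvA-N | $1$ | $n^{-1/2}$ | $n^{-\alpha/2}$ |
| Any loss of finite degree | $m$ | $n^{-1/(2m)}$ | $n^{-\alpha/(2m)}$ |
| F-measure@k | $s$ | $n^{-1/(2s)}$ | $1/\log^2 n$ |
| Precision@k | $s$ | $n^{-1/(2s)}$ | $1$ |

One consequence for data collection is that instances without observed labels should be kept. If they are discarded, then for $\pi\equiv1$ the remaining data are explained perfectly by $c=1$.

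The results assume independent masks and at least approximate knowledge of the profile. The selection rule compares all pairs of candidates over all of $\mathcal H$. This is cheap for evaluating a classifier under a constant scale, but not for large classes. An efficient rule for such classes, the logarithmic factors in Theorem 12(b), and an empirical study remain open.

## References

- M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions.* 1964.
- J. Bekker, P. Robberechts, and J. Davis. Beyond the selected completely at random assumption for learning from positive and unlabeled data. *ECML PKDD*, 2019.
- G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 2010.
- A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
- C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.
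- A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 2011.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- H. Jain, Y. Prabhu, and M. Varma. Extreme multi-label loss functions for recommendation, tagging, ranking and other missing label applications. *KDD*, 2016.
- T. Joachims, A. Swaminathan, and T. Schnabel. Unbiased learning-to-rank with biased feedback. *WSDM*, 2017.
- B. Luo, W. Nie, and C.-W. Ma. How feedback granularity shapes sample thresholds for average precision. arXiv:2612.24073, 2026.
- A. Menon, A. Rawat, S. Reddi, and S. Kumar. Multilabel reductions: what is my loss optimising? *NeurIPS*, 2019.
- A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Cost-sensitive learning with noisy labels. *JMLR*, 2017.
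- A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016.
- Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- M. Qaraei, E. Schultheis, P. Gupta, and R. Babbar. Convex surrogates for unbiased loss functions in extreme classification with missing labels. *WWW*, 2021.
- A. Rényi. On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*, 1953.
- A. Rotnitzky, D. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 2000.
- E. Schultheis and R. Babbar. Unbiased loss functions for multilabel classification with missing labels. arXiv:2109.11282, 2021.
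- E. Schultheis, M. Wydmuch, R. Babbar, and K. Dembczyński. On missing labels, long-tails and propensities in extreme multi-label classification. *KDD*, 2022.
- A. Sportisse, H. Schmutz, O. Humbert, C. Bouveyron, and P.-A. Mattei. Are labels informative in semi-supervised learning? Estimating and leveraging the missing-data mechanism. *ICML*, 2023.
- H. Steck. Training and testing of recommender systems on data missing not at random. *KDD*, 2010.
- B. van Rooyen and R. Williamson. A theory of learning with corrupted labels. *JMLR*, 2017.

## Appendix A. Theorems and Proofs

### A.1 Estimates for a Given Scale

*Proof of Lemma 9.* Replacing $p$ by $\min(p,1/2)$ does not change $\alpha$, so assume $p\le1/2$. We use the Laguerre polynomials $L_k(z)=\sum_d\binom kd(-z)^d/d!$. They satisfy $|L_k(z)|\le e^{z/2}$ for $z\ge0$ (Abramowitz and Stegun, 1964, 22.14.12).

In (4), replace each monomial $u^d$ by $(uz)^d/d!$, set $z=Z\wedge\lambda$, and take expectations. This gives
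$$\sum_{J\subset S}\kappa_{|J|}\tilde f(J)\,u^{|J|}=\sum_k w_k(S)\,\mathbb E L_k\big(u(Z\wedge\lambda)\big).\tag{6}$$
At $u=1$, the left side is the mean of $\mathfrak P^\lambda_{\mathbf p}f(Y)$ given $Y^*=S$. At $u=1$ and $\lambda=\infty$, it is $f(S)$. The bias is therefore at most
$$\|f\|_W\,\mathbb E\big[(e^{\lambda/2}+e^{Z/2})\,\mathbb 1\{Z>\lambda\}\big]=3e^{-\lambda/2}\|f\|_W=3\sigma^\alpha\|f\|_W.$$

For the range, fix $Y$ and let $S$ keep each $j\in Y$ independently with probability $p/p_j$. Then $\mathfrak P^\lambda_{\mathbf p}f(Y)$ is the mean over $S$ of (6) at $u=1/p$. Its absolute value is at most
$$\|f\|_W\,\mathbb E e^{(Z\wedge\lambda)/(2p)}\le\|f\|_W(1+\lambda)\,e^{\lambda(1/(2p)-1)}=\|f\|_W(1+\lambda)\,\sigma^{\alpha-1}.\qquad∎$$

*Proof of Lemma 10.* Inverting a Vandermonde matrix gives numbers $A_{ki}$, for $0\le k,i<m$, such that $\sum_iA_{ki}(i/m)^N=\mathbb 1\{N=k\}$ for $0\le N<m$. Here $0^0=1$. Define
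$$\phi_k(N)=\eta^{-k}\sum_iA_{ki}(\eta i/m)^N\quad(k<m),\qquad\phi_m=1-\sum_{k<m}\phi_k,$$
and
$$f_\eta(S)=\sum_{k=0}^{\min(m,|S|)}\phi_k(|S|)\,\bar f_k(S).$$

For $N<m$ and $k\le m$ we have $\phi_k(N)=\mathbb 1\{N=k\}$. Thus $f_\eta=f$ on sets of size below $m$. For $N\ge m>k$ we have $\phi_k(N)=O_m(\eta^{N-k})=O_m(\eta)$. Since $\bar f_m=f$ on sets of size at least $m$, it follows that $|f_\eta-f|=O_m(\eta)$. For $m=1$, $\phi_0(N)=\mathbb 1\{N=0\}$ and $f_\eta=f$.

Since $\phi_k(N)=0$ for $N<k$, conditioning on $|S_u|$ gives
$$\mathbb E f_\eta(S_u)=\sum_{k=0}^{\min(m,|S|)}\bar f_k(S)\,\mathbb E\phi_k(|S_u|).$$
For $z\in[0,1]$,
$$\mathbb E z^{|S_u|}=\big(z+(1-z)(1-u)\big)^{|S|}\tag{7}$$
has nonnegative coefficients in powers of $1-u$, and they sum to one. Each $\phi_k$ is a combination of functions $N\mapsto z^N$ with total absolute weight $O_m(\eta^{1-m})$. This bounds $\|f_\eta\|_W$. ∎

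### A.2 Upper Bounds in Theorem 12

Let $\mathcal C$ consist of the multiples of $1/n$ in $[c_0,1]$, and let $a$ be the smallest of them with $a\ge c$. Then $\nu\le1/(nc_0)$. The upper bound in (b) follows from Theorem 11 with $\delta=1/n$.

For (a), use the unbiased operator for $f$ and for the indicator of the empty set. Before clipping, each estimate has the form $\sum_{d\le s}b^{-d}\hat\theta_d$. Here $\hat\theta_d$ is a sample mean that does not depend on $b$. Its summands are bounded by $(3/\pi_{\min})^s$, because $|\tilde f(J)|\le2^{|J|}$.

Let $\varepsilon\le1$ be the largest error of the clipped estimates over all $b\ge c$. Then $\mathbb E\varepsilon\lesssim n^{-1/2}$. Theorem 7 is deterministic, so it applies with this random $\varepsilon$ and $\omega(v)=mv^{1/m}$. Jensen's inequality gives the rate $n^{-1/(2m)}$. ∎

### A.3 Lower Bounds in Theorem 12

Throughout, $n$ is large and $\gamma>0$ is a sufficiently small constant. Call two models *confusable* if their samples of size $n$ are within total variation $1/4$. If their values of $\mathbb E f(Y^*)$ differ by $g$, Le Cam's two-point inequality gives $\mathcal E_n(f)\ge3g/8$. If the laws of one observation have $\chi^2\le1/(10n)$, the samples are within total variation $\frac12\sqrt{e^{1/10}-1}<1/5$.

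**Sets of Bounded Size.** For $m=1$, choose two nonempty sets with different values of $f$. Mix them in proportions $1/2\pm\gamma n^{-1/2}$, at scale $c_0$. The two mixtures are confusable and have a gap of order $n^{-1/2}$.

Now let $S$ have size $K\ge2$ and $f(S)\ne\bar f_{K-1}(S)$. For $0<t\le1-c_0$, consider two models:

1. $Y^*=S$, with scale $c_0$.
2. $Y^*$ is $S_{1-t}$ conditioned to be nonempty, with scale $c_0/(1-t)$.

Write $\delta_S$ for the point mass at $S$. The observed laws satisfy
$$P_1=(1-t^K)P_2+t^K\delta_\emptyset .\tag{8}$$
Since $P_1(\emptyset)\ge(1-c_0)^K$,
$$\chi^2(P_2\,\|\,P_1)\le\Big(\frac{t^K}{1-t^K}\Big)^2(1-c_0)^{-K}.$$
The gap is $Kt\,|\bar f_{K-1}(S)-f(S)|+O(t^2)$. Taking $t=\gamma n^{-1/(2K)}$ gives $\mathcal E_n(f)\gtrsim n^{-1/(2K)}$.

This proves the lower bound in (a), and the one in (b) when $\alpha=1$. For $m=\infty$ we may take $K$ arbitrarily large, which gives $\mathcal E_n(f)=n^{-o(1)}$. It remains to treat $m<\infty$ and $p=c_0\pi_{\min}<1/2$.

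**An Almost Invisible Perturbation.** For $\Lambda\ge1$ and $|z|<1$, define
$$G_\Lambda(z)=\frac\gamma\Lambda(1-z)^2\exp\Big(-\Lambda\frac{1+z}{1-z}\Big).$$
The exponential has modulus at most one. Hence $|G_\Lambda|\le4\gamma$, and differentiation gives $|G_\Lambda'|\le6\gamma$.

Take $\Lambda=\frac\alpha2\log n$ and write $G_\Lambda(z)=\sum_k\Delta_kz^k$. Parseval's identity for $(zG_\Lambda)'$ gives $\sum_k(k+1)^2\Delta_k^2\le100\gamma^2$. By Cauchy–Schwarz, and by letting $z\to1$ and $z=0$,
$$\sum_k|\Delta_k|\le\tfrac13,\qquad\sum_k\Delta_k=0,\qquad\Delta_0=\frac{\gamma\,n^{-\alpha/2}}{\Lambda}.$$

For $|z|\le1/(2\Lambda)$, the modulus of $G_\Lambda(z)$ is within constant factors of $\Delta_0$. Cauchy's estimate and positivity on $[0,1)$ therefore give
$$\max_{k\le m}|\Delta_k|\lesssim\Lambda^m\Delta_0,\qquad
\sum_k\frac{\Delta_k}{k+1}=\int_0^1G_\Lambda\gtrsim\frac{\Delta_0}\Lambda.\tag{9}$$

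Let $\Delta'_j=\sum_k\Delta_k\,\mathbb P\{\mathrm{Bin}(k,p)=j\}$. Its generating function is
$$G_\Lambda(1-p+pz)=p\,e^{-\Lambda/\alpha}\,G_{\Lambda/p}(z).$$
Since $e^{-\Lambda/\alpha}=n^{-1/2}$, the same Parseval bound gives $\sum_j(j+1)^2(\Delta'_j)^2\le100\gamma^2/n$.

We also need a background law. Let $\mathbb P\{N=k\}=1/((k+1)(k+2))$ for $k\ge0$. This is a mixture of geometric laws whose mean $\theta$ has density $(1+\theta)^{-2}$. Binomial thinning by $p$ multiplies each mean by $p$. The mixing density becomes $p(p+\theta)^{-2}\ge p(1+\theta)^{-2}$.

Let $\beta$ be the law of $N+m+1$, and let $\beta'$ be its thinning by $p$. Considering the event that the extra $m+1$ elements are all deleted, we get $\beta'_j\gtrsim(j+1)^{-2}$. Consequently
$$\sum_j(\Delta'_j)^2/\beta'_j\le C\gamma^2/n,\tag{10}$$
where $C$ depends only on $p$ and $m$.

To turn sizes into label sets, take a pool of $l'>m$ labels with $\pi_j=\pi_{\min}$, disjoint from the other labels used below. Let $U_k$ be the uniform law on its subsets of size $\min(k,l')$.

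In all models below, the observed part of the pool is uniform given its size and the other observed labels. It can thus be replaced by its size without changing total variation. As $l'\to\infty$ for fixed $n$, the resulting laws converge in total variation to those with untruncated sizes. It suffices to bound $\chi^2$ in this limit and then take $l'$ large.

**Degree One.** Choose labels $i,i'$ with $f(\{i\})\ne f(\{i'\})$. Let $U_k^i$ be $U_k$ with label $i$ added. Put $w=1/2-\sum_k|\Delta_k|\ge1/6$ and
$$\mu_\pm=\sum_{k\ge0}(|\Delta_k|\pm\Delta_k+w\beta_k)\,U_k^i+\sum_{k\ge0}(|\Delta_k|\mp\Delta_k+w\beta_k)\,U_k^{i'}.$$
These are probability laws on nonempty sets, and we use both at scale $c_0$. By (10) they are confusable, even if we reveal which of $i,i'$ is present. By (9), the gap tends as $l'\to\infty$ to
$$2\,|f(\{i\})-f(\{i'\})|\sum_k\frac{\Delta_k}{k+1}\ \gtrsim\ \frac{n^{-\alpha/2}}{\log^2n}.$$
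Both constructions for $m=1$ use only the scale $c_0$, which proves (c).

**Higher Degree.** Let $m\ge2$, and choose an $m$-element set $S$ with $f(S)\ne\bar f_{m-1}(S)$. Define
$$\mu_1=\tfrac13\delta_S+\sum_{k\ge1}(|\Delta_k|+w\beta_k)\,U_k,\qquad D=\sum_{k\ge0}\Delta_kU_k,$$
where $w\ge1/3$ makes $\mu_1$ a probability law. The first model is $\mu_1$ at scale $c_0$.

The signed measure
$$\mu_1-D=-\Delta_0\,\delta_\emptyset+\tfrac13\delta_S+\sum_{k\ge1}u_kU_k$$
has total mass one. Its weights satisfy $u_k\ge0$ and $\sum_ku_k\le1$. Since $\beta_k=0$ for $k\le m$, (9) gives $u_k\lesssim\Lambda^m\Delta_0$ for these $k$.

Thin this measure with retention probability $1-t$. All nonempty sets receive nonnegative mass, and the empty set receives
$$-\Delta_0+\tfrac13t^m+\sum_{k\ge1}u_k\,t^{\min(k,l')}.$$
This expression vanishes at some $0<t\le(3\Delta_0)^{1/m}$. At that root, the last sum is $O(\Lambda^m\Delta_0t+t^{m+1})=o(\Delta_0)$. Hence $t^m=(3+o(1))\Delta_0$, uniformly in $l'$.

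The thinned measure $\mu_2$ is now a probability law on nonempty sets. The second model is $\mu_2$ at scale $c_0/(1-t)$. Its observed law is the masking of $\mu_1-D$ at scale $c_0$. In the limit of large $l'$, the two observed laws thus differ only on outcomes with no label of $S$ and $j$ pool labels. There they differ by $\Delta'_j$, and the first law has mass at least $w\beta'_j$. By (10), the models are confusable.

To compute the gap, note that $\mathbb E_{U_k}f$ is the same for all $k\ge m$. Since $\sum_k\Delta_k=0$, subtracting $D$ changes the mean of $f$ by $O(\Lambda^m\Delta_0)$. The subsequent thinning has three effects:

- The components $U_k$ with $k\le m$ contribute a change of $O(\Lambda^m\Delta_0)$, because of their small weight.
- The components with $k>m$ contribute $O(t^2)$ by (2). Leaving fewer than $m$ labels requires two deletions among any fixed $m+1$ of them.
- The component $\delta_S/3$ contributes $\frac m3t\,(\bar f_{m-1}(S)-f(S))+O(t^2)$.

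As $m\ge2$, we have $\Lambda^m\Delta_0=o(t)$. The gap is therefore of order
$$t\asymp n^{-\alpha/(2m)}(\log n)^{-1/m}.\qquad∎$$

### A.4 Precision and F-Measure

*Proof of Theorem 13.* Let $f$ be the F-measure of the predicted set $A$. For nonempty $S$, write $K=|S|$, $q=|S\cap A|$, $t=1-r$, and $N\sim\mathrm{Bin}(K,r)$. Then
$$\mathbb E f(S_r)=\frac{2q}K\Big(1-k\int_0^1z^{k-1}\,\mathbb E z^N\,dz\Big),$$
so $\|f\|_W\le4$ by (7). Moreover,
$$f(S)-\mathbb E f(S_r)=\frac{2qk}K\Big(\mathbb E\frac1{N+k}-\frac1{K+k}\Big).\tag{11}$$
We have $\mathbb E[(K-N)/(N+1)]=(t/r)(1-t^K)$. For $r\ge c_0$, the difference (11) thus lies between $0$ and $2k^2t/(c_0K^2)$.

On $(0,1]$ we have $t\log^2(e^3/t)\le9$ and $\log(e^3/t^K)\le K\log(e^3/t)$. The function
$$\omega(v)=\frac{18k^2}{c_0\log^2(e^3/v)}$$
is increasing and concave on $(0,1]$. Extended by $\omega(0)=0$ and by a constant beyond $1$, it is therefore a deletion modulus.

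Use the grid of Appendix A.2 and apply the damped operator to $f$ itself. By Lemma 9 and Hoeffding's inequality, for large $n$ all errors required in Theorem 7 are at most $n^{-\alpha/3}$ with probability $1-1/n$. Here $\alpha=\alpha(c_0\pi_{\min})$. Theorem 7 gives the upper bound $O(1/\log^2n)$.

For the lower bounds, take the two models in (8) with $S\supset A$, $t=1-c_0$, and $K=\lceil2\log(n)/c_0\rceil$. Since $t^K\le n^{-2}$, they are confusable. For precision, the gap tends to $1-c_0$. For the F-measure, Jensen's inequality in (11) gives a gap of at least
$$\frac{2k^2(1-c_0)}{(K+k)^2}-n^{-2}\ \gtrsim\ \frac1{\log^2n}.\qquad∎$$

### A.5 Other Propensity Models

*Proof of Theorem 14.* (a) Masking with a given $\mathbf p$ is injective on laws, because $\mathbb P\{J\subset Y\}=\mathbb P\{J\subset Y^*\}\prod_{j\in J}p_j$. Suppose $(\mu,\mathbf p)$ and $(\mu',\mathbf p')$ give the same observations, with $p_j<p'_j$ for all $j$. By injectivity, $\mu'$ is the thinning of $\mu$ with retention probabilities $p_j/p_j'<1$. It then gives positive mass to $\emptyset$, which is excluded. This proves sufficiency.

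If two distinct members are not strictly ordered, we may assume $p_i>p'_i$ and $p_j\le p'_j$ for some $i\ne j$. There are two cases.

- If $p_j<p'_j$, choose $q\in(0,1)$ with $q\,p_i/p'_i+(1-q)\,p_j/p'_j=1$. Under $\mathbf p$, give $\{i\}$ and $\{j\}$ the probabilities $q$ and $1-q$. Under $\mathbf p'$, use the two summands of this equation.
- If $p_j=p'_j$, let $Y^*=\{i,j\}$ under $\mathbf p'$. Under $\mathbf p$, let it be $\{i,j\}$ with probability $p_i'/p_i$ and $\{j\}$ otherwise.

In both cases the observed laws agree, but the recall of predicting $i$ differs.

(b) For a true parameter $\theta$ and $\vartheta\ge\theta$, let $Y^\vartheta$ be the thinning of $Y^*$ with retention probabilities $p_j(\theta)/p_j(\vartheta)$. As $\vartheta$ grows, this is a Markov process that deletes label $j$ at rate $\rho_j(\vartheta)$. The sum in (5) is its generator applied to $f$. Hence $f$ along the process is a martingale until the size first becomes at most $m$.

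Start the process at a set of size $K$ and run it for time $t$. By optional stopping, the mean of $f$ changes by at most the probability that the final size is below $\min(m,K)$. Each deletion probability is of order $t$, so this is at most a constant times
$$t^{\max(1,\,K-m+1)}\le t^{K/m}.$$
The probability of reaching $\emptyset$ is of order $t^K$. Thus (1) holds with $\omega(v)=Cv^{1/m}$ for some $C\ge1$.

The proof of Theorem 7 uses only (1), the ordering of the candidates, and the bound $\mathbb P\{Y^a=\emptyset\}\le\nu$. It therefore applies to a grid of parameters with spacing $1/n$, with $\nu=O(1/n)$. The unbiased estimates are combinations, with bounded coefficients, of the finitely many empirical frequencies of the events $\{J\subset Y\}$. The upper bound follows as in Appendix A.2.

For the lower bound with $m\ge2$, choose an $m$-element set $S$ and a parameter $\theta<1$ satisfying (5), which is possible by continuity. Compare $Y^*=S$ at $\theta$ with its thinning to $\theta+t$, conditioned to be nonempty. As in (8), $\chi^2=O(t^{2m})$, while the gap is of order $t$. Take $t=\gamma n^{-1/(2m)}$. For $m=1$, use the mixtures of two sets from Appendix A.3.

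(c) For the recall of predicting $i$, the sum in (5) at $S=\{i,j\}$ is $(\rho_j-\rho_i)/2$. If $m=1$ for every $i$, all rates therefore coincide, which means that the ratios are constant. Conversely, if all rates equal $\rho$, the sum is $\rho\,|S|\,(\bar f_{|S|-1}(S)-f(S))$. For recall this vanishes whenever $|S|\ge2$. ∎
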